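\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Pc}{\ensuremath{\mathsf{P}}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\NPC}{\ensuremath{\mathsf{NPC}}}
\newcommand{\df}{\operatorname{def}}

\begin{document}

\title{Short Proofs for Detecting Possible Manipulators in Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A group of voters may have manipulated an election if some other ballots of theirs would have elected a candidate whom those ballots all rank below the announced winner. Dey, Misra and Narahari classified the complexity of recognizing such groups under several voting rules. We give a short, self-contained proof of their classification, for unweighted voters and lexicographic tie-breaking. The algorithms follow from counting, one greedy lemma and one flow network. The hardness results follow from direct reductions that assume no hardness result about voting. The reduction for STV has six kinds of ballots in place of fifteen. The reduction for maximin also settles a case they left open: for every fixed coalition size of at least two, detection is \NP-complete even when the displaced winner is not given.
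\end{abstract}

\keywords{Computational social choice, possible manipulators, Borda, maximin, Bucklin, STV}

\section{Introduction}

A voting rule turns the rankings submitted by a group of agents into one decision. The agents need not submit their real rankings. With three or more candidates, every unanimous, non-dictatorial rule sometimes rewards a false report \cite{Gib,Sat}. An authority that sees only the ballots cannot prove that anybody lied. It can, however, test whether the outcome is consistent with a profitable lie by a given group. Dey, Misra and Narahari \cite{DMN} introduced this test and studied its complexity. This paper gives simpler proofs of their results.

\subsection{Related Work}

Bartholdi, Tovey and Trick \cite{BTT} gave a greedy algorithm for a single manipulator. Our Lemma~\ref{lem:greedy} is their argument in abstract form. Manipulation is \NP-complete for two voters under Borda \cite{BNW,DKNW} and maximin \cite{Xia}, and for one voter under single transferable vote (STV) \cite{BO}. Menton and Singh \cite{MS} survey results of this kind.

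The closest work is \cite{DMN}, whose results also appear in Dey's thesis \cite{Dey}. Its maximin hardness proof starts from a restricted form of the theorem of Xia et al.\ \cite{Xia}. We do not use that theorem, but we borrow its idea of encoding disjoint paths by a cycle that every ballot must break.

For STV, \cite{DMN} sketches an adaptation of the reduction of Bartholdi and Orlin \cite{BO}. We keep two ideas of \cite{BO}: one ballot steers a sequence of close eliminations, and a close contest between two candidates then decides the election. Literal candidates that pass their votes to their negations were used by Boehmer, Bredereck and Peters \cite{BBP} for STV with free tie-breaking. A reduction of Hillebrand et al.\ \cite{HMSV}, for a question about private voting, also uses literal and selection candidates and, like ours, has no clause candidates.

\subsection{Motivation}

The proofs in \cite{DMN} use exchange lemmas for scoring rules and several layers of guessing for maximin. Their two hardness proofs are built on reductions designed for manipulation. Much of this can be avoided by using the feature that separates detection from manipulation: every suspect must rank the announced winner above the displaced one. This constraint gives the counting criterion for Borda and the two ballot shapes for Bucklin. In the maximin reduction, it excludes all unwanted winners.

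\subsection{Contributions}

There are four problems, defined in Section~\ref{sec:prob}. In CPM, a group of $c$ suspects is given. In CPMS, one searches for a group of at most $k$ voters. The variants CPMW and CPMSW also name the displaced winner.

\begin{theorem}[Main theorem]\label{thm:main}
Let voters be unweighted and let ties be broken by a fixed priority order.
\begin{enumerate}
\item For every scoring rule and for maximin, all four problems are in \Pc{} when $c=1$, respectively $k=1$ (Theorems~\ref{thm:one} and~\ref{thm:mmone}).
\item For scoring rules with $\alpha_1-\alpha_2\le\alpha_i-\alpha_{i+1}$ for all $i$, and for plurality, all four problems are in \Pc{}. This covers Borda and $q$-approval (Theorems~\ref{thm:gap} and~\ref{thm:plu}).
\item For maximin, CPMW and CPM are \NP-complete for every fixed $c\ge2$ (Theorem~\ref{thm:mmhard}).
\item For simplified Bucklin, CPMW and CPM are in \Pc{}. So are CPMSW and CPMS for constant $k$ (Theorem~\ref{thm:buck}).
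\item For STV, CPMW and CPM are \NP-complete, already for $c=1$ (Theorem~\ref{thm:stv}).
\end{enumerate}
\end{theorem}

These statements are due to \cite{DMN}, except for the hardness of CPM under maximin, which is listed there as open. The proofs change as follows.
\begin{itemize}
\item \emph{One suspect.} A three-sentence greedy argument replaces both exchange lemmas for scoring rules. For maximin, we try one number, in place of two scores, a position and an order of worst opponents.
\item \emph{Borda and related rules.} The original proof is already short, and we keep its way of changing ballots. One exact criterion replaces its normalization steps and covers all four problems, ties included. Plurality, for which \cite{DMN} appeals to flows, needs only a count.
\item \emph{Maximin hardness.} One reduction replaces a chain of two. It adds only two candidates to a graph.
\item \emph{Bucklin.} Two ballot shapes replace four, and a standard flow completes the ballots.
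\item \emph{STV.} Each binary choice takes three candidates instead of five. Constraints need no candidates of their own, and the non-suspects cast six kinds of ballots instead of fifteen.
\end{itemize}
The only results used without proof are the \NP-completeness of satisfiability \cite{Cook} and of two disjoint directed paths \cite{FHW}, and the fact that a network with integer capacities has an integral maximum flow computable in polynomial time \cite{EK}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|c|}\hline
Rule & CPM, $c=1$ & CPM & CPMW, $c=1$ & CPMW\\\hline
Scoring rules & \Pc & -- & \Pc & --\\
Borda, $q$-approval & \Pc & \Pc & \Pc & \Pc\\
Maximin & \Pc & $\NPC^{*}$ & \Pc & \NPC\\
Bucklin & \Pc & \Pc & \Pc & \Pc\\
STV & \NPC & \NPC & \NPC & \NPC\\\hline
\end{tabular}
\medskip
\caption{Results for a given group. \NPC{} means \NP-complete. The starred entry was open in \cite{DMN}. The dashed entries are settled neither there nor here.}
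\end{table}

\paragraph{Organization.}
Sections~\ref{sec:prelim} and~\ref{sec:prob} define the rules and the problems. Section~\ref{sec:res} proves Theorem~\ref{thm:main} rule by rule, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:prelim}

There are $n\ge1$ voters and $m\ge2$ candidates. A \emph{ballot} is a linear order $\succ$ of the candidates, with position $1$ at the top. The \emph{margin} $D(w,z)$ is the number of ballots with $w\succ z$ minus the number with $z\succ w$.

Ties are resolved by a fixed \emph{priority} order. A reduction can arrange any priority order by naming its candidates suitably. Under the first three rules below, $w$ \emph{beats} $z$ if $w$ has a better score, or an equal score and higher priority. This relation is a linear order, and its first candidate wins.
\begin{itemize}
\item \textbf{Scoring rules.} Position $i$ earns $\alpha_i$ points, where $\alpha_1\ge\dots\ge\alpha_m$ and $\alpha_1>\alpha_m$. A larger total is better. As usual, we assume that sums of the $\alpha_i$ can be compared in polynomial time. Borda has $\alpha_i=m-i$. Under $q$-approval, the first $q$ positions earn $1$ and the others $0$. Plurality is $1$-approval.
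\item \textbf{Maximin.} The score of $z$ is $\min_{w\ne z}D(z,w)$. Larger is better.
\item \textbf{Bucklin} (simplified, as in \cite{DMN}). The score of $z$ is the least $\ell$ such that $z$ is in the top $\ell$ positions of at least $\lceil n/2\rceil$ ballots. Smaller is better.
\item \textbf{STV.} In each round, every ballot counts as a vote for its highest remaining candidate. Among the candidates with fewest votes, the one of lowest priority is eliminated. The last candidate left wins.
\end{itemize}

\section{Problem Formulation}\label{sec:prob}

Throughout, $x$ is the \emph{current winner}, the winner under the reported ballots. The voters in a set $M$ are \emph{suspects}, the others are \emph{outsiders}, and $c=|M|$. The following notions come from \cite{DMN}.

\begin{definition}
Let $y\ne x$. A ballot is \emph{admissible} if it has $x\succ y$. The set $M$ is a \emph{coalition of possible manipulators against $y$}, or briefly a \emph{coalition against $y$}, if the ballots of $M$ can be replaced by admissible ones so that $y$ wins. We call such a replacement a \emph{witness}.
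\end{definition}

\begin{definition}
The input of each problem includes the reported ballots.
\begin{itemize}
\item \textbf{CPMW:} given $M$ and $y$, is $M$ a coalition against $y$?
\item \textbf{CPM:} given $M$, is it a coalition against some candidate?
\item \textbf{CPMSW:} given $k$ and $y$, is there a coalition against $y$ of size at most $k$?
\item \textbf{CPMS:} given $k$, is there a coalition of size at most $k$ against some candidate?
\end{itemize}
\end{definition}

\subsection{Discussion}\label{sec:disc}

A witness can be checked by running the election, so all these problems are in \NP{} for our rules. As noted in \cite{DMN}, trying every $y$ reduces CPM to CPMW and CPMS to CPMSW. For constant $k$, trying every $M$ of size at most $k$ reduces CPMSW to CPMW. Our algorithms therefore take $y$ as given, and we treat the search problem separately only when $k$ is unbounded.

To \emph{promote} a ballot is to move $x$ to first place and $y$ to second, keeping the others in order. The result is admissible, $x$ does not fall, and no candidate other than $x$ and $y$ rises.

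\section{Results}\label{sec:res}

\subsection{Scoring Rules}

Both algorithms for one suspect use the following lemma.

\begin{lemma}\label{lem:greedy}
Suppose each element of a finite set has a condition on its set of predecessors. Suppose these conditions are testable in polynomial time and stay true when predecessors are added. Then one can decide in polynomial time whether some ordering satisfies them all.
\end{lemma}

\begin{proof}
Start with the empty list, and repeatedly append any unlisted element whose condition holds for the set $A$ listed so far. A complete list is a valid ordering. If a valid ordering exists, the process never gets stuck, because the first element of that ordering outside $A$ has all its predecessors in $A$.
\qed\end{proof}

\begin{theorem}\label{thm:one}
For every scoring rule, all four problems are in \Pc{} when $c=1$, respectively $k=1$.
\end{theorem}

\begin{proof}
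Try every pair of positions for $x$ and $y$ with $x$ higher. This fixes both scores; discard the pair unless $y$ beats $x$. It remains to order the other candidates in the vacant positions. The condition ``$y$ beats $z$'' depends only on how many of them precede $z$, and stays true when more do. Apply Lemma~\ref{lem:greedy}.
\qed\end{proof}

We turn to groups of any size.

\begin{theorem}\label{thm:gap}
For scoring rules with $\alpha_1-\alpha_2\le\alpha_i-\alpha_{i+1}$ for all $i<m$, all four problems are in \Pc{}.
\end{theorem}

\begin{proof}
Let $\delta=\alpha_1-\alpha_2$. Let $L_v$ be the points of $x$ minus the points of $y$ on the reported ballot of voter $v$. We claim that $M$ is a coalition against $y$ exactly when
\begin{equation}\label{eq:gap}
\Phi(M):=|M|\,\delta+\sum_{v\notin M}L_v<0,
\end{equation}
with equality allowed if $y$ has priority over $x$.

Every admissible ballot gives $x$ at least $\delta$ more points than $y$, so (\ref{eq:gap}) is necessary. Conversely, promote the reported ballots of $M$. Then $x$ still beats every candidate other than $y$, and its lead over $y$ is $\Phi(M)$. So $y$ wins if (\ref{eq:gap}) holds.

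To minimize $\Phi(M)$ subject to $|M|\le k$, take the $k$ voters with the largest $L_v$ among those with $L_v>\delta$, or all of these if there are fewer than $k$.
\qed\end{proof}

\begin{theorem}\label{thm:plu}
For plurality, all four problems are in \Pc{}.
\end{theorem}

\begin{proof}
An admissible ballot can give its point to any candidate except $y$. Let $n_z$ be the score of $z$ among the outsiders. For $z\ne y$, the largest total with which $z$ loses to $y$ is $u_z=n_y-1$ if $z$ has priority over $y$, and $u_z=n_y$ otherwise. Hence $M$ is a coalition against $y$ exactly when
\[
n_z\le u_z\ \text{ for all }z\ne y,\qquad\text{and}\qquad\sum_{z\ne y}u_z\ge n-n_y .
\]
A smallest coalition contains no voter who reported $y$ first, since restoring that ballot only helps $y$. Among sets $M$ without such voters, $n_y$, the $u_z$ and the second condition do not depend on $M$. If the second condition holds, then $n_y\ge1$, so all $u_z\ge0$. The least size of a set meeting the first condition is then $\sum_{z\ne y}\max(0,s_z-u_z)$, where $s_z$ is the reported score of $z$. Compare this number with $k$.
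\qed\end{proof}

All gaps $\alpha_i-\alpha_{i+1}$ of Borda are equal, and the first gap of $q$-approval is $0$ for $q\ge2$. The last two theorems thus give the following.

\begin{corollary}
All four problems are in \Pc{} for Borda and for $q$-approval.
\end{corollary}

\subsection{Maximin Voting Rule}

Write $D_0$ for the margins among the outsiders.

\begin{theorem}\label{thm:mmone}
For maximin, all four problems are in \Pc{} when $c=1$, respectively $k=1$.
\end{theorem}

\begin{proof}
For each integer $T$ with $-n\le T\le 1+\min_{z\ne y}D_0(y,z)$, look for a ballot of the suspect such that
\begin{enumerate}
\item[(a)] $x$ precedes $y$;
\item[(b)] $y$ precedes every $z\ne y$ with $D_0(y,z)\le T$;
\item[(c)] every $z\ne y$ has score less than $T$, or score $T$ and lower priority than $y$.
\end{enumerate}
For $T$ in this range, (b) says exactly that $y$ scores at least $T$. So such a ballot is a witness. Conversely, every witness satisfies (a)--(c) with $T$ equal to the score of $y$.

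The score of a candidate depends only on its set of predecessors on the ballot, and cannot increase when that set grows. Hence (a)--(c) are conditions of the kind required by Lemma~\ref{lem:greedy}.
\qed\end{proof}

For larger groups we reduce from the following \NP-complete problem \cite{FHW}.

\begin{definition}[Two Disjoint Paths]
Given a digraph $G$ and distinct vertices $s_1,t_1,s_2,t_2$, are there vertex-disjoint directed paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$?
\end{definition}

\begin{theorem}\label{thm:mmhard}
For maximin and every fixed $c\ge2$, CPMW and CPM are \NP-complete.
\end{theorem}

\begin{proof}
We may assume that $G$ has no loops and that some arc enters $t_2$. Subdivide every arc. Then add two vertices $x,y$ and the arcs
\[
t_1\to s_2,\qquad t_2\to x,\qquad x\to z\ \text{ for all }z\notin\{x,t_2\}.
\]
The resulting digraph has no pair of opposite arcs, and every vertex has an entering arc. Give $x\to s_1$ the \emph{slack} $\sigma=1$, give $t_1\to s_2$ the slack $\sigma=c-1$, and give all other arcs slack $0$.

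The vertices are the candidates. The highest priority goes to $y$ and the next to $x$. The outsiders have $D_0(w,z)=2c+2\sigma(e)$ for each arc $e=(w\to z)$, and margin $0$ on nonadjacent pairs. McGarvey's construction \cite{McG} achieves this with polynomially many ballots. Namely, if $R$ lists the other candidates, the two ballots $w\succ z\succ R$ and $R^{\mathrm{rev}}\succ w\succ z$ add $2$ to $D_0(w,z)$ and cancel on all other pairs. The $c$ suspects report $x$ first.

For any ballots of the suspects, let $\rho(e)$ be the number that \emph{reverse} the arc $e=(w\to z)$, that is, rank $z$ above $w$. Then $D(w,z)=3c+2(\sigma(e)-\rho(e))\ge c$. Ordered pairs that are not arcs have margin at most $c$. So the negative of the score of $z$, its \emph{defeat}, is
\begin{equation}\label{eq:def}
\df(z)=3c+2\max_{e\text{ entering }z}\bigl(\sigma(e)-\rho(e)\bigr)\ \ge\ c,
\end{equation}
and the smallest defeat wins. Note that always $\df(y)\le3c$. Under the reported ballots, $\df(x)=c$ and $\df(y)=3c$, so $x$ is the current winner.

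Suppose that the paths $P_1,P_2$ exist. Together with $x$ they form a cycle. Listing each path in order, let
\[
\text{one suspect vote } P_1\succ P_2\succ x\succ\cdots,\qquad
\text{the others vote } P_2\succ x\succ P_1\succ\cdots .
\]
Then $\rho=\sigma$ on every arc of the cycle, and on every arc from $x$ to a vertex off the cycle. Thus all defeats are at least $3c$, and $y$ wins. The ballots are admissible, so the suspects are a coalition against $y$.

Conversely, take a witness against any candidate $z$. If $z=t_2$, then $\df(x)=c$ and $x$ beats $z$, which is impossible. So $x\to z$ is an arc, and no suspect reverses it. Hence the winner $z$, and therefore every candidate, has defeat at least $3c$. By (\ref{eq:def}), every vertex has an entering arc with $\rho\le\sigma$. Following such arcs backwards gives a simple directed cycle $K$. Every ballot reverses some arc of $K$, so
\[
c\le\sum_{e\in K}\rho(e)\le\sum_{e\in K}\sigma(e).
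\]
Since $c\ge2$, the cycle contains both $x\to s_1$ and $t_1\to s_2$. It can enter $x$ only from $t_2$. Deleting $x$ and the arc $t_1\to s_2$ from $K$ leaves the two required paths. The reduction is therefore correct for both problems.
\qed\end{proof}

\subsection{Bucklin Voting Rule}

\begin{theorem}\label{thm:buck}
For Bucklin, CPMW and CPM are in \Pc{}. So are CPMSW and CPMS for constant $k$.
\end{theorem}

\begin{proof}
Put $\tau=\lceil n/2\rceil$. Given $\ell\in\{1,\dots,m\}$ and $z\ne y$, let $d_z=\ell$ if $z$ has priority over $y$, and $d_z=\ell-1$ otherwise. Then $y$ wins exactly when, for some $\ell$,
\begin{enumerate}
\item[(a)] $y$ is in the top $\ell$ positions of at least $\tau$ ballots, and
\item[(b)] each $z\ne y$ is outside the top $d_z$ positions of at least $n-\tau+1$ ballots.
\end{enumerate}
Take a witness satisfying (a) and (b), and a suspect's ballot in it. If $y$ is in its top $\ell$ positions, then $x$ is already in its top $d_x$, so promoting the ballot preserves (a) and (b). Otherwise, moving $y$ to the bottom leaves the top $\ell$ positions unchanged. We may therefore assume that each suspect's ballot \emph{begins with $x\succ y$} or \emph{ends with $y$}. Both shapes are admissible.

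Try every $\ell$ and every number $0,\dots,c$ of ballots of the first shape. Fill in the positions that the shapes prescribe. This determines whether (a) holds. If it does, let $r_z\ge0$ be the number of ballots that $z$ still needs in (b), after counting the outsiders and the filled positions. Form a network with arcs
\[
\text{source}\to z\to(z,v)\to(v,j)\to\text{sink}.
\]
Here $v$ ranges over the suspects on whose ballot $z$ is unplaced, and $j$ over the vacant positions of that ballot with $j>d_z$. The arc from the source to $z$ has capacity $r_z$, and all other arcs have capacity $1$.

An integral flow of value $\sum_z r_z$ amounts to placing each $z$ outside the top $d_z$ positions of $r_z$ further ballots, with no position used twice. Every completion satisfying (b) contains such a placement. Conversely, any completion of such a placement satisfies (b). So one maximum flow decides each of the $m(c+1)$ cases.
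\qed\end{proof}

\subsection{STV Voting Rule}

We reduce from satisfiability, which is \NP-complete \cite{Cook}.

\begin{definition}[SAT]
Given $\mu$ clauses over Boolean variables $p_1,\dots,p_\nu$, is there an assignment under which every clause contains a true literal?
\end{definition}

\begin{theorem}\label{thm:stv}
For STV, CPMW and CPM are \NP-complete, already for $c=1$.
\end{theorem}

\begin{proof}
We may assume that $\nu\ge1$ and that no clause is empty or mentions a variable twice. Put $N=6\nu+\mu+2$ and $N_i=N+2i$. The candidates are $x$, $y$ and, for each variable, a \emph{group} $\{h_i,p_i,\bar p_i\}$. Priority increases along $h_i,p_i,\bar p_i$, and $y$ has priority over $x$. The suspect reports $x$ first. The outsiders vote as follows, with the dots filled arbitrarily.
\begin{itemize}
\item There are $2N$ ballots $x\succ y\succ\cdots$ and $2N$ ballots $y\succ x\succ\cdots$.
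\item Each clause has one ballot. It lists the literals of the clause by \emph{decreasing} index, followed by $x\succ y\succ\cdots$.
\item Group $i$ has \emph{group ballots} that begin with
\[
h_i\succ p_i\succ\bar p_i,\qquad p_i\succ\bar p_i,\qquad\text{or}\qquad\bar p_i\succ p_i,
\]
followed by $x\succ y\succ\cdots$. Their numbers are chosen so that each member of the group is first on exactly $N_i$ outsider ballots, clause ballots included.
\end{itemize}
We first follow the count for an arbitrary ballot of the suspect.

\smallskip\noindent
\emph{Claim. Rounds $2i-1$ and $2i$ eliminate two members of group $i$. The survivor is $\bar p_i$ if the suspect's ballot counts for $h_i$ in round $2i-1$, and $p_i$ otherwise.}

\smallskip
Assume this for all earlier groups. Their group ballots rest with their survivors, and clause ballots move only to smaller indices or to $x$. So each member of group $i$ starts round $2i-1$ with exactly $N_i$ outsider votes. Every other remaining candidate has more than $N_i+1$ votes. Indeed, members of later groups have at least $N_i+2$, both $x$ and $y$ have at least $2N$, and earlier survivors have at least $3N-\mu>2N+1$.

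If the suspect's ballot does not count for $h_i$, then $h_i$ is eliminated. This lifts $p_i$ to at least $2N_i$, and $\bar p_i$ goes next. If it does count for $h_i$, then $p_i$ is eliminated. This lifts $\bar p_i$ to at least $2N_i-\mu>N_i+1$, and $h_i$ goes next. The claim follows.

\smallskip
Declare the surviving literals true, and let $f$ be the number of false clauses. In round $2\nu+1$, the outsiders give
\begin{equation}\label{eq:stv}
2N+f\ \text{ votes to }x,\qquad 2N\ \text{ votes to }y,
\end{equation}
and more than $2N+1$ to each literal. So $x$ or $y$ is eliminated, and the other then has at least $4N$ votes. While it remains, a literal can hold only its own group ballots, clause ballots and the suspect's ballot. These number at most $3N_\nu+\mu+1<4N$. Hence whichever of $x,y$ survives round $2\nu+1$ wins.

In particular, no third candidate can win. By (\ref{eq:stv}), the reported ballot elects $x$, so CPM and CPMW for $y$ have the same answer. An admissible ballot cannot count for $y$ while $x$ remains. It can therefore elect $y$ only if $f=0$, in which case the formula is satisfiable.

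Conversely, take a satisfying assignment. Let the suspect list the $h_i$ with $p_i$ false in increasing order of index, then the true literals, then $x\succ y\succ\cdots$. If $p_i$ is false, this ballot counts for $h_i$ in round $2i-1$, since all earlier $h_j$ are gone. If $p_i$ is true, it does not, since it ranks $p_i$ above $h_i$. By the claim, the true literals survive. In round $2\nu+1$ the ballot counts for one of them, and $f=0$. So $x$ ties with $y$ and is eliminated, and $y$ wins.
\qed\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:con}

We have proved the classification of Dey, Misra and Narahari without relying on any earlier theorem about voting. The direct maximin reduction also shows that detection remains hard for two or more suspects when the displaced winner is not named. We have not addressed arbitrary scoring rules with several suspects, or the Bucklin search problems with unbounded $k$.

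\end{document}
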